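\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\kon}{\kappa_{\mathrm{on}}}
\newcommand{\uav}{\overline{\mathrm{av}}}
\newcommand{\lav}{\underline{\mathrm{av}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{The Competitive Ratio of Stochastic Network Speed Scaling\\
against a Prophet is $\Theta(\alpha/\log\alpha)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

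\begin{document}
\maketitle

\begin{abstract}
Consider minimizing flow time plus energy in a network of servers with power
function $P$, where arrivals are Poisson, works are exponential, and routes may
repeat servers. Khanna showed that random routing with static speeds has a
competitive ratio of at most $\kappa(P)$, a quantity independent of the network,
even against a \emph{prophet} who knows all arrival times. We prove that, for
every power function, no online policy can guarantee a ratio below
$\kappa(P)/20$ against the prophet on all networks. Consequently, the optimal
ratio for $P(s)=s^\alpha$ is $\Theta(\alpha/\log\alpha)$ as $\alpha\to\infty$,
and for some power function no network-independent ratio exists. For servers of
fixed speed and utilization $\varrho$, the same construction shows that knowing
the arrival times can reduce the mean delay by a factor
$\Omega(1/(1-\varrho))$. The idea is to make long jobs commit to routes through
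many servers; only the prophet can choose these routes to fit the idle periods
left by the other traffic. For $P(s)=s^2$, where the general bound is vacuous,
we show that the golden ratio is the exact ratio of Khanna's algorithm. If its
routing is kept, and works are not seen in advance, the best ratio achievable
with dynamic speeds lies between $1.52$ and $1.58$.
\end{abstract}

\section{Introduction}

A server running at speed $s$ draws power $P(s)$, for a convex function such as
$P(s)=s^\alpha$. In the \emph{network speed scaling} problem of Vaze and
Nair~\cite{VN19,VN20a}, each job must pass through a sequence of such servers,
chosen from a list of allowed routes. A policy controls the routes, the order of
service, and the speeds, and it pays for both flow time and energy. In the
stochastic version, arrivals are Poisson with known rates, and each visit to a
server requires an independent exponential amount of work.

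Khanna~\cite{Kha26} recently analyzed a simple policy for this problem, which we
call the \emph{static algorithm}. It draws routes at random from the solution of
a convex program, and gives each server one speed to use whenever it is busy.
Its competitive ratio is at most a quantity $\kappa(P)$ defined by a single
queue. This quantity is $\varphi=(1+\sqrt5)/2$ for $P(s)=s^2$, and at most
$\max\{e,\alpha-1\}$ for $P(s)=s^\alpha$. Whether it is finite for every $P$,
and whether the analysis is tight, were left open.

The introduction of~\cite{Kha26} describes the benchmark as a policy which does
not know the future. However, as that paper points out, its formal benchmark
$\OPT$ and its guarantee also cover policies which know all arrival times. We
call such a policy a \emph{prophet}, and we use this formal benchmark. It is the
one for which a lower bound on all online policies makes sense, since the best
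online policy has ratio $1$ against itself.

The static algorithm ignores almost everything that it could observe. An online
policy could route around congestion, favor the jobs which are headed for idle
servers, and coordinate the speeds. On a large bank of parallel servers, such
control removes essentially the whole factor $\kappa(P)$
(Section~\ref{sec:static}). So, with the network gone from the ratio, one more
dependence remains to be examined.
\begin{center}
\emph{Can an adaptive policy substantially improve the dependence on the power
function?}
\end{center}
We show that, against a prophet, it can gain at most an absolute constant factor.

\subsection{Our Results}

Let $\kon(P)$ be the best ratio against $\OPT$ that online policies can guarantee
on all networks whose servers have power function $P$. The policies may be
randomized, centralized, computationally unbounded, and designed for the given
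instance. They may even see all the works of a job when it arrives.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
In the model of~\cite{Kha26}, where routes may repeat servers and $\OPT$ may know
the arrival times, every power function satisfies
\[
\kappa(P)/20\ \le\ \kon(P)\ \le\ \kappa(P).
\]
For $P(s)=s^\alpha$ and $\alpha\to\infty$,
\[
\Big(\frac{\sqrt2-1}{2}-o(1)\Big)\frac{\alpha}{\ln\alpha}\ \le\ \kon(P)\ \le\
\kappa(P)=(1+o(1))\frac{\alpha}{\ln\alpha}.
\]
\end{theorem}

The inequality $\kon\le\kappa$ is Khanna's theorem. The construction behind our
lower bound has two further consequences.
\begin{enumerate}
\item There is a power function with $\kappa(P)=\kon(P)=\infty$. This answers the
finiteness question of~\cite{Kha26} negatively, and shows that no other online
policy has a network-independent ratio against the prophet for this $P$.
\item Suppose that the servers have a fixed maximum speed, that energy is free,
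and that some routing has utilization at most $\varrho$. Then the mean delay of
every online policy can be $\Omega(1/(1-\varrho))$ times that of a prophet. This
order is the largest possible when the allowed routes of each job have equal
lengths, as they do in our instances (Theorem~\ref{thm:fixed}).
\end{enumerate}

Theorem~\ref{thm:informal} is informative only for steep power functions. For
$P(s)=s^2$, we add a more elementary result about restricted policies, which
answers the two questions in the first open problem of~\cite{Kha26}.

\begin{proposition}[Informal version of Proposition~\ref{prop:static}]
The competitive ratio of the static algorithm is exactly $\kappa(P)$, even
against the best online policy. For $P(s)=s^2$, consider online policies which
keep its routing and do not see works in advance. Their best ratio lies in
$[1.52,1.58]$, and so is below $\varphi\approx1.618$.
\end{proposition}

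\subsection{Related Work}

\paragraph{Stochastic speed scaling.}
Static and dynamic speeds for one queue were compared by George and
Harrison~\cite{GH01} and by Wierman, Andrew, and Tang~\cite{WAT09}. Vaze and Nair
analyzed random routing with static speeds on parallel servers~\cite{VN20b}, on
layers of parallel servers~\cite{VN19}, and on general networks~\cite{VN20a}. The
closest work is~\cite{Kha26}, whose negative result concerns one particular
routing rule. We know of no earlier lower bound on the competitive ratio of all
online policies in this model.

\paragraph{Adversarial inputs.}
Devanur and Huang~\cite{DH14} proved that the optimal ratio for weighted flow
time plus energy on unrelated machines is $\Theta(\alpha/\log\alpha)$. Chan et
al.~\cite{CEL09} showed that deterministic nonclairvoyant algorithms on one
server have no constant ratio for a certain steep power function. Our statements
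resemble these, but in both papers an adversary chooses the jobs. Here the input
consists of independent Poisson streams with known constant rates, and the cost
is a long-run average.

\paragraph{Future information in queues.}
Spencer, Sudan, and Xu~\cite{SSX14} studied admission control for one queue. They
showed that knowing future arrivals and services keeps the queue bounded in heavy
traffic, while the online optimum grows as the logarithm of the inverse slack.
See also~\cite{Xu15}, and~\cite{Bra26} for loss systems. In our network model the
gap is linear in the inverse slack. Our proof tests a policy against mean-zero
functions of future arrivals, a device familiar from information relaxation
duality~\cite{BSS10}.

\subsection{Proof Overview}

Normalize the average load to $1$. If $P$ is steep, then speeds above some
$1+\delta$ are too expensive to use regularly; for $P(s)=s^\alpha$, this happens
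at $\delta\approx(\ln\alpha)/\alpha$. We build a network in which a prophet holds
$O(1)$ jobs per server, while every online policy pays $\Omega(1/\delta)$ per
server.

The network has many layers of parallel servers. Each server receives its own
Poisson stream of \emph{local} jobs of size about $1$, which supplies a load
$u<1$. The remaining load comes from \emph{through} jobs. A through job needs a
tiny amount of work from one server in each layer, and its total work is large.
It may use any server in each layer, but it must make all these choices before it
starts. Repeated visits make all the sizes nearly deterministic.

The prophet gives priority to local jobs. It can then predict which servers will
be idle at each moment, and it routes the through jobs along those servers. Thus
the local jobs see a queue of load only $u$, and the through jobs hardly wait.

\paragraph{Why adaptivity does not help.}
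Consider a time window which is long enough for a queue with slack $\delta$ to
build up, but is much shorter than the life of a through job. Almost all through
work in the window belongs to jobs whose routes were fixed before it began. An
online policy would like to move this work away from the servers which receive
bursts of local jobs. It can choose which jobs to advance, and how far. However,
a substantial stretch of any route meets many servers, and so meets bursts in
almost exactly the average proportion. None of these choices helps, unless the
policy already holds too many jobs. The through jobs therefore act as a fixed
background load $1-u$. The local jobs are left with capacity $u+\delta$, which
forces a queue of about $u/(2\delta)$ at a typical server.

\section{Preliminaries}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, and $x^-=(-x)^+$. For a function
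$f$ of time, $\uav(f)$ and $\lav(f)$ are the $\limsup$ and the $\liminf$ of
$\frac1H\int_0^Hf(t)\,dt$ as $H\to\infty$. For $u\in(0,1)$, let
$q(u)\defeq u^2/(2(1-u))$.

\paragraph{Servers.}
A \emph{power function} is a convex, nondecreasing, continuously differentiable
function $P$ on $[0,\infty)$ with $P(0)=0$ and $P(s)/s\to\infty$.
Following~\cite{Kha26}, set $F(0)=G(0)=0$ and, for $\rho>0$,
\[
F(\rho)\defeq\rho\min_{s\ge\rho}\frac{1+P(s)}{s},\qquad
G(\rho)\defeq\min_{s>\rho}\Big(\frac{\rho}{s-\rho}+\frac{\rho P(s)}{s}\Big),
\qquad \kappa(P)\defeq\sup_{\rho>0}\frac{G(\rho)}{F(\rho)}.
\]
Clearly $F(\rho)\le1+P(\rho)$. By~\cite[Lemma~1]{Kha26}, $F$ is convex, and there
is an $s^*>0$ such that $F$ is linear on $[0,s^*]$ and equals $1+P$ on
$[s^*,\infty)$. For $P(s)=s^2$, we have $s^*=1$. Since $G(\rho)/\rho$ is
nondecreasing, we get the first identity below; the second is the substitution
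$s=(1+x)\rho$.
\begin{equation}\label{eq:kappa}
\kappa(P)=\sup_{\rho\ge s^*}\frac{G(\rho)}{1+P(\rho)},\qquad
G(\rho)=\min_{x>0}\Big(\frac1x+\frac{P((1+x)\rho)}{1+x}\Big).
\end{equation}
The last fraction is nondecreasing in $x$, by convexity.

\begin{fact}[Pollaczek--Khinchine formulas and Kingman's bound;
see~\cite{Asm03}]\label{fact:queue}
(a) A stationary M/D/1 queue with load $u<1$ holds $u+q(u)$ jobs on average.
(b) If $\Pi$ is a Poisson process of rate $u$ and $\delta>0$, then
$\E\sup_{t\ge0}(\Pi(t)-(u+\delta)t)=u/(2\delta)$.
(c) A random walk started at $0$, whose i.i.d.\ steps have mean $-\mu<0$ and
variance $\sigma^2$, has expected supremum at most $\sigma^2/(2\mu)$.
\end{fact}

Our lower bound is expressed through the finite-horizon version of (b),
\[
m_u(T,\delta)\defeq\E\max_{0\le t\le T}\big(\Pi(t)-(u+\delta)t\big).
\]

\begin{lemma}\label{lem:m}
Let $\psi(x)\defeq u(e^x-1-x)-\delta x$. If $0<\beta\le\gamma$ and
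$\psi(\gamma)\le0$, then
\[
m_u(T,\delta)\ge\frac{u}{2\delta}-\frac{e^{T\psi(\beta)}}{\gamma}.
\]
\end{lemma}
\begin{proof}
Let $X_t=\Pi(t)-(u+\delta)t$, so that $\E e^{xX_t}=e^{t\psi(x)}$. Let $M$ and
$M_T$ be the suprema of $X$ on $[0,\infty)$ and on $[0,T]$. Then
$M=\max\{M_T,X_T+M'\}$, where $M'$ is a copy of $M$ independent of $X_T$. Since
$M_T\ge X_T^+$, we have $M-M_T\le(M'-X_T^-)^+$. The process $e^{\gamma X_t}$ is a
supermartingale, so $\Pr[M'>y]\le e^{-\gamma y}$. Hence
$\E(M-M_T)\le\E e^{-\gamma X_T^-}/\gamma\le\E e^{\beta X_T}/\gamma$, and
Fact~\ref{fact:queue}(b) finishes the proof.
\end{proof}

The next lemma converts conditional expectations into almost sure time averages.

\begin{lemma}\label{lem:transfer}
Let $(\cF_t)$ be a filtration. Let $N$ and $D$ be nonnegative, jointly
measurable, locally integrable processes, with $N$ adapted and $D$ measurable
with respect to $\cF_\infty$. Suppose that $\E[D(t)\mid\cF_t]\le\beta N(t)$ for
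all $t$. Then, for each $K>0$, we have $\lav(D)\le\beta K$ almost surely on the
event $\{\uav(N)<K\}$.
\end{lemma}
\begin{proof}
Let $E_t\in\cF_t$ be the event $\int_0^tN\le Kt$. By considering the last
$t\le H$ at which $E_t$ holds, we get $\int_0^HN(t)\ind_{E_t}dt\le KH$. Let
$X=\liminf_H\frac1H\int_a^HD(t)\ind_{E_t}dt$, with $H$ running over the integers;
this does not depend on $a$. By the conditional Fatou lemma,
$\E[X\mid\cF_a]\le\beta K$ for every $a$. Letting $a\to\infty$, L\'evy's upward
theorem gives $X\le\beta K$ almost surely. If $\uav(N)<K$, then $E_t$ holds for
all large $t$, and so $\lav(D)\le X$.
\end{proof}

\section{Lower Bounds for Stochastic Network Speed Scaling}

\subsection{Model}

We use the model of~\cite{Kha26}, with the same power function at every server.

\begin{definition}
An instance has finitely many servers and finitely many \emph{flows}. The jobs of
each flow arrive by an independent Poisson process and share a finite set of
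allowed \emph{routes}. A route is a finite sequence of servers, with repetitions
permitted. A job is processed by the servers of one allowed route, in order. The
works of its first, second, and later visits are independent exponential
variables of mean $1$, independent of all other input.
\end{definition}

A policy chooses the routes, the speeds $s_v(t)$, and the division of each speed
among the jobs at the server. A job may wait before it is routed. Let $N(t)$
count all the jobs in the system, which starts empty, and let $N_v(t)$ count
those at $v$. The cost is
\[
J\defeq\uav\Big(N+\sum_vP(s_v)\Big).
\]
A policy is \emph{admissible} if the following hold almost surely.
\begin{itemize}
\item[(A1)] Each flow uses each of its routes at a limiting rate. These rates
determine the \emph{load} $\rho_v$ of each server, namely the rate of visits
assigned to it times the mean work of a visit.
\item[(A2)] Each server satisfies $\lav(s_v\ind\{N_v\ge1\})\ge\rho_v$.
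\end{itemize}
Then $\OPT$ is the infimum of the numbers $c$ for which some admissible policy
has $J\le c$ almost surely. Admissible policies may know the arrival times.

Let $\cF_t$ be generated by the private randomness of the policy, together with
the flows, arrival times, and works of the jobs which arrive by time $t$. A
policy is \emph{online} if its actions up to time $t$ are $\cF_t$-measurable for
every $t$. A policy, online or not, is \emph{blind} if it learns the work of a
visit only by processing it. Every policy that we construct is blind. We define
$\kon(P)$ as the infimum of the $c$ such that every instance with power function
$P$ has an admissible online policy with $J\le c\cdot\OPT$ almost surely.

\begin{fact}[{\cite[Proposition~2 and Lemma~3]{Kha26}}]\label{fact:static}
Let $\LB$ be the minimum of $\sum_vF(\rho_v)$ over all ways of splitting the
flows among their routes, and let $\rho^*$ be the loads of a minimizer. Then
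$\OPT\ge\LB$. The static algorithm, which routes jobs independently in the
proportions of this minimizer, is admissible and has cost $\sum_vG(\rho_v^*)$
almost surely.
\end{fact}

In particular, $1\le\kon(P)\le\kappa(P)$.

\paragraph{Units.}
For any $\mu,\rho>0$, an instance with mean work $\mu$ per visit and power
function $s\mapsto P(\rho s)$ is equivalent to one with mean work $1$ and power
function $P$. To see this, divide works by $\mu$, multiply speeds by $\rho$, and
divide times by $\mu\rho$; time averages do not change. We use this freedom below.

\begin{lemma}\label{lem:stable}
Suppose that the routes of each flow have a common length. For any policy, almost
surely on $\{\uav(N)<\infty\}$, both $N(t)$ and the total unfinished work at time
$t$ are $o(t)$.
\end{lemma}
\begin{proof}
The number of arrivals by time $t$ is $A(t)=\lambda t+o(t)$, where $\lambda$ is
the total rate. If $N(t)\ge\varepsilon t$ for arbitrarily large $t$, then, for
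these $t$, we have $N\ge\varepsilon t/2$ on an interval of length $\Omega(t)$
ending at $t$. This forces $\uav(N)=\infty$. Next, the total works $S_j$ of the
jobs do not depend on their routes, and they are i.i.d.\ and integrable. The
unfinished work is at most $xN(t)+\sum_{j\le A(t)}S_j\ind\{S_j>x\}$ for every
$x$. Divide by $t$, and let $t\to\infty$ and then $x\to\infty$.
\end{proof}

\subsection{The Instance}

\begin{definition}[The instance $\cI(u,k,w,R)$]\label{def:instance}
Let $u\in(0,1)$, let $k,w,R$ be positive integers, and put $L\defeq k^3$ and
$n\defeq Lw$. Choose units in which a visit has mean work $1/(k^2R)$. A
\emph{block} consists of $R$ consecutive visits to one server, and so has mean
work $1/k^2$.
\begin{enumerate}
\item \emph{Servers.} There are $n$ \emph{main} servers $(\ell,i)\in[L]\times[w]$,
where $\ell$ is the \emph{layer}. There is also an \emph{entry} server $e_p$ for
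each $p\in[w]^L$.
\item \emph{Local jobs.} Each main server $v$ has a flow of rate $u$, whose only
route consists of $k^2$ blocks at $v$.
\item \emph{Through jobs.} One more flow has rate $(1-u)k^2w=(1-u)n/k$. For each
$p\in[w]^L$, it has a route with one block at each of
$e_p,(1,p_1),\dots,(L,p_L)$, in this order.
\end{enumerate}
\end{definition}

The work of a local job has mean $1$ and variance at most $1/k^2$. A through job
brings mean work $k$ to the main servers, so their average load is $1$. The entry
servers enforce commitment: once a through job has received any processing, its
entire route is determined, even for a policy which routes hop by hop.

\subsection{A Lower Bound on the Cost of Any Online Policy}

\begin{proposition}\label{prop:online}
Let $u\in(0,1)$ and $\delta,T,\varepsilon>0$. Let $P\ge0$ be continuous, with
$P(s)\ge T(s-1-\delta)$ for all $s$ and $P(s)/s\to\infty$. There is a $k_0$ such
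that, for all $k\ge k_0$ and all $w$ and $R$, every online policy on
$\cI(u,k,w,R)$ satisfies
\[
J\ge n\,\big(m_u(T,\delta)-\varepsilon\big)\qquad\text{almost surely.}
\]
\end{proposition}

Fix an online policy and write $m=m_u(T,\delta)$. It suffices to work on the
event $\{J<nm\}$. In this subsection, $v$ ranges over the main servers.

We first mark the periods in which a server receives a burst of local jobs. Let
$h$ be a positive integer and $\tau=T/h$. Divide the window $(t,t+T]$ into cells,
numbered backwards:
\[
I_i(t)\defeq\big(t+T-i\tau,\ t+T-(i-1)\tau\big],\qquad i\in[h].
\]
For an interval $I$, let $Y_v(I)$ be the sum of $\min\{S,1\}$ over the local jobs
which arrive at $v$ during $I$, where $S$ is the total work of the job. Define
\[
Z_v(t)\defeq\max_{0\le j\le h}
\Big(Y_v\big(I_1(t)\cup\dots\cup I_j(t)\big)-(u+\delta)j\tau\Big),
\]
and let $j_v(t)$ be the smallest maximizer. The marks and their centered versions
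are
\[
\chi_{v,i}(t)\defeq\ind\{i\le j_v(t)\},\qquad
\bar\chi_i\defeq\E\chi_{v,i}(t),\qquad
\xi_{v,i}(t)\defeq\chi_{v,i}(t)-\bar\chi_i.
\]
They depend only on the local arrivals at $v$ in the window. Hence they are
independent across servers and independent of $\cF_t$, and $\bar\chi_i$ does not
depend on $v$ or $t$.

In the definition of $m$, rounding the maximizing time up to a multiple of $\tau$
loses at most $(u+\delta)\tau$. Replacing the unit sizes by $\min\{S,1\}$ loses
at most $uT\,\E(1-S)^+\le T/k$ in expectation. Thus
\begin{equation}\label{eq:Z}
\E Z_v(t)\ge m-(u+\delta)T/h-T/k.
\end{equation}

Let $B_v(I)$ be the work of through jobs processed at $v$ during $I$, and let
$B(I)=\sum_vB_v(I)$. The main step is to show that this work cannot avoid the
marks. Put
\[
\Delta(t)\defeq\Big|\sum_{i=1}^h\sum_v\xi_{v,i}(t)\,B_v(I_i(t))\Big|,\qquad
\eta_k\defeq\sup_{s>\sqrt k}\frac{s}{P(s)},
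\]
and note that $\eta_k\to0$ as $k\to\infty$.

\begin{lemma}[Through work cannot avoid bursts]\label{lem:decor}
Almost surely on $\{J<nm\}$,
\[
\lav(\Delta)\le n\Big(T\big(2k^{-1/4}+Tk^{-1/2}+m\eta_k\big)+2hm\,k^{-1/4}\Big).
\]
\end{lemma}
\begin{proof}
Let $W_1,\dots,W_L$ be the works of the blocks of a through job at the main
servers. Call the job \emph{regular} if $\sum_\ell W_\ell^2\le k^{-1/2}$; this
does not depend on its route. Its \emph{start time} is the infimum of the times
by which it has received positive work. Call through work at the main servers
\emph{good} if it is done on a regular job more than $T$ time units after that
job's start time, and \emph{bad} otherwise.

\emph{Bad work.} We have $\E\sum_\ell W_\ell^2\le2L/k^4=2/k$. So a job is
irregular with probability at most $2k^{-1/2}$, and
$\E(\sum_\ell W_\ell)^2\le2k^2$. By Cauchy--Schwarz,
$\E[\ind\{\text{irregular}\}\sum_\ell W_\ell]\le2k^{3/4}$. Through jobs arrive at
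rate at most $n/k$, so irregular jobs supply work at a long-run rate of at most
$2nk^{-1/4}$.

In the $T$ time units after it starts, a job receives at most $T\sqrt k$ work
from servers running at speed at most $\sqrt k$. This accounts for a rate of at
most $nTk^{-1/2}$. The work done at higher speeds is at most $\eta_k$ times the
energy, so its rate is at most $\eta_knm$. Since $|\xi_{v,i}|\le1$ and the window
has length $T$, the contribution of bad work to $\Delta$ has upper time average
at most $T$ times the sum of these three rates.

\emph{Good work.} All good work in $(t,t+T]$ is done on regular jobs which
started before $t$ and are present at $t$. There are at most $N(t)$ such jobs.
Their identities, routes, and works are $\cF_t$-measurable. For such a job $j$,
with route $p$ and works $W_1,\dots,W_L$, define
\[
M_{j,i}(t)\defeq\max_{0\le r\le L}
\Big|\sum_{\ell=1}^r\xi_{(\ell,p_\ell),i}(t)\,W_\ell\Big|.
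\]
The servers $(\ell,p_\ell)$ are distinct. So, given $\cF_t$, the summands are
independent, with mean zero and variances at most $W_\ell^2/4$. Doob's $L^2$
inequality gives
\[
\E[M_{j,i}(t)\mid\cF_t]\le\Big(\sum_\ell W_\ell^2\Big)^{1/2}\le k^{-1/4}.
\]
Whatever the policy does, the good work on $j$ during $I_i(t)$ is a contiguous
part of the work along its route. Its $\xi$-weighted sum is therefore a
difference of two prefix sums, each of which may end inside a block. A prefix sum
ending inside a block is a convex combination of the two adjacent full prefix
sums. So the weighted sum has absolute value at most $2M_{j,i}(t)$.

Thus good work contributes at most $D(t)\defeq2\sum_{j,i}M_{j,i}(t)$ to
$\Delta(t)$, and $\E[D(t)\mid\cF_t]\le2hk^{-1/4}N(t)$. The process $D$ is locally
bounded, being at most $2h$ times the work which has arrived by time $t$.
Lemma~\ref{lem:transfer} with $K=nm$ gives $\lav(D)\le2hnm\,k^{-1/4}$. Adding the
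two contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:online}]
Fix $t$ and $v$, drop $t$ from the notation, and let
$U=I_1\cup\dots\cup I_{j_v}$. Consider a local job which arrives at $v$ during
$U$. If it is present at time $t+T$, it contributes at most $1$ to $Y_v(U)$.
Otherwise it contributes at most its work, all of which was processed during $U$.
Hence
\[
N_v(t+T)\ge Y_v(U)-\Big(\int_Us_v-B_v(U)\Big).
\]
By assumption, $s_v\le1+\delta+P(s_v)/T$. Writing $1+\delta=(u+\delta)+(1-u)$, we
obtain
\[
N_v(t+T)+\frac1T\int_t^{t+T}P(s_v)\ \ge\
Z_v+\sum_{i=1}^h\chi_{v,i}\big(B_v(I_i)-(1-u)\tau\big).
\]
Let $C(t)$ be the sum of the left side over $v$, so that $\uav(C)\le J$. Summing
the inequality gives
\begin{equation}\label{eq:window}
C(t)\ \ge\ \sum_vZ_v(t)
+\sum_{i=1}^h\Big(\bar\chi_i\,B(I_i(t))-(1-u)\tau\sum_v\chi_{v,i}(t)\Big)
-\Delta(t).
\end{equation}
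By the ergodic theorem, the time averages of $Z_v(t)$ and $\chi_{v,i}(t)$
converge almost surely to their means. On $\{J<nm\}$, Lemma~\ref{lem:stable}
gives $B([0,H])/H\to(1-u)n$, so the time average of $B(I_i(t))$ tends to
$(1-u)n\tau$. The middle term of~\eqref{eq:window} therefore averages to zero,
and
\[
J\ge n\,\E Z_v(0)-\lav(\Delta).
\]
Choose $h$ with $(u+\delta)T/h\le\varepsilon/2$. The remaining errors per server
in~\eqref{eq:Z} and Lemma~\ref{lem:decor} do not depend on $w$, $R$, or the
policy, and they tend to $0$ as $k\to\infty$.
\end{proof}

\subsection{The Prophet's Algorithm}

\begin{proposition}\label{prop:prophet}
For every $u\in(0,1)$, $\zeta\in(0,1/4)$, and $k$, there are $w$ and $R$ such that
$\cI(u,k,w,R)$ has an admissible blind policy, which knows the arrival times,
with the following properties. It runs at most $n+w$ servers at a time, its
speeds never exceed $\bar s\defeq1/(1-4\zeta)$, and almost surely
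\[
\uav(N)\le n\big(1+q(u)+5/k^2\big).
\]
\end{proposition}

The policy computes a timetable from the arrival times alone, and then follows it
with a small lag. Let $\theta\defeq(1-3\zeta)/k^2$, and call
$[j\theta,(j+1)\theta)$ \emph{slot} $j$. A job becomes \emph{available} in the
slot after the one in which it arrives. Set
\[
u'\defeq(1-3\zeta)u,\qquad a\defeq(1-3\zeta-u')w,\qquad
d\defeq\lceil(1-u'-\zeta)w\rceil.
\]
Here $a$ is the mean number of through arrivals in a slot, and
$a+2\zeta w\le d\le w$.

\paragraph{The timetable.} Each block is assigned one slot, as follows.
\begin{enumerate}
\item Each main server \emph{reserves} $k^2$ consecutive slots for each of its
local jobs. It does so in order of arrival, as early as possible once the job is
available.
\item Slot $j$ is \emph{open} if, for every $\ell\in[L]$, at most $(u'+\zeta)w$
servers of layer $\ell$ are reserved in slot $j+\ell$. Otherwise it is
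\emph{closed}.
\item In each open slot $j$, the first $d$ available through jobs which are still
waiting are \emph{launched}, or all of them if there are fewer. The $i$-th job
launched does its entry block in slot $j$. In slot $j+\ell$, it uses the $i$-th
server of layer $\ell$ which is not reserved in that slot.
\end{enumerate}
When slot $j$ is open, each layer has at least $d$ such servers, so Step~3 is
well defined. Jobs launched in different slots are never in the same layer in the
same slot. Jobs launched together use different servers in each layer, and hence
also different entry servers. So no server has two blocks in one slot, and a slot
contains at most $n+w$ blocks.

To make the timetable stationary, the policy samples fictitious Poisson arrivals
at all negative times, and uses the stationary versions of the queues in Steps~1
and~3. Slots assigned to fictitious jobs go unused. The queues of Step~1 have
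load $u'<1$. Thus, in a given slot, the main servers are reserved independently,
each with probability $u'$. The next lemma shows that the queue of Step~3 is
finite and small.

\begin{lemma}\label{lem:launch}
Fix $u,\zeta,k$. The stationary number $Q$ of available through jobs left waiting
after the launches of a slot satisfies $\E Q=o(w)$ as $w\to\infty$.
\end{lemma}
\begin{proof}
Among the last $t$ slots, let $K_t$ be the number which are closed, and let $A_t$
be the number of through jobs which become available. Unrolling the queue
recursion gives
\[
Q=\sup_{t\ge0}\big(A_t-d(t-K_t)\big)
\le\sup_{t\ge0}\big(A_t-(a+\zeta w)t\big)+w\sup_{t\ge0}(K_t-\zeta t).
\]
The first term has mean at most $a/(2\zeta w)\le1/(2\zeta)$, by
Fact~\ref{fact:queue}(c). Since $K_t\le t$, it remains to prove that
\begin{equation}\label{eq:closed}
\sum_{t\ge1}t\,\Pr[K_t>\zeta t]\to0\qquad\text{as }w\to\infty.
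\end{equation}
By Hoeffding's inequality, a slot is closed with probability at most
$Le^{-2\zeta^2w}$. So the terms with $t\le w$ sum to at most
$w^3Le^{-2\zeta^2w}=o(1)$.

Now let $t>w$ and $b=\lceil\sqrt t\rceil$. A server is reserved in slot $j$ if
and only if, for some $i\ge1$, at least $i/k^2$ of its local jobs become
available in slots $j-i+1,\dots,j$. The number of these jobs is Poisson with mean
$u'i/k^2$. By a Chernoff bound, restricting this rule to $i\le b$ changes its
outcome with probability at most $Ce^{-cb}$, where $C,c>0$ depend only on $u'$
and $k$. So the restriction changes $K_t$ with probability at most
$tLw\,Ce^{-cb}\le CLt^2e^{-cb}$.

The restriction only removes reservations. Hence, for large $w$, each slot is
closed under the restricted rule with probability at most $\zeta/2$. Moreover,
these events are independent within each residue class of slots modulo $b+L$. If
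more than a $\zeta$ fraction of the $t$ slots are closed, then the same holds in
some residue class. Applying Hoeffding's inequality to each class gives
\[
\Pr[K_t>\zeta t]\le CLt^2e^{-cb}
+(b+L)\exp\Big(-\frac{\zeta^2}{2}\Big\lfloor\frac{t}{b+L}\Big\rfloor\Big).
\]
The right side does not depend on $w$, and it is summable over $t$ after
multiplication by $t$. So the terms with $t>w$ also sum to $o(1)$, which
proves~\eqref{eq:closed}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prophet}]
Choose $w$ so that $\E Q\le w$. The timetable does not depend on $R$.

\emph{The cost of the timetable.} Let $N^\circ(t)$ be the number of jobs in the
system if each job leaves at the end of its last slot. The departure time of a
local job is then its departure time from an M/D/1 queue with service time
$k^2\theta$, rounded up to a multiple of $\theta$. By Fact~\ref{fact:queue}(a)
and Little's law, local jobs contribute at most
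$n(u'+q(u')+u\theta)\le n(u+q(u)+1/k^2)$ to $\uav(N^\circ)$. A through job spends
at most one slot before becoming available, and $L+1$ slots from its launch
onwards. So through jobs contribute at most $a(L+2)+\E Q\le(1-u)n+3w$. By the
ergodic theorem, almost surely
\[
\uav(N^\circ)\le n\big(1+q(u)+1/k^2\big)+3w.
\]

\emph{Following the timetable.} The policy works in stages $j=0,1,\dots$. Stage
$j$ begins at time $j\theta$ or at the end of the previous stage, whichever is
later. It processes all the blocks of slot $j$ in parallel at speed $\bar s$, and
it ends when they are all finished. A server without such a block in progress has
speed $0$. This policy is blind, and it runs at most $n+w$ servers at a time.

For the analysis, pad each slot to $n+w$ blocks with independent fictitious
blocks, and let $U_j$ be their largest work divided by $\bar s$. Since the
timetable is independent of the works, the $U_j$ are i.i.d. As $R\to\infty$, the
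work of a block tends to $1/k^2$ in mean square. So $U_j$ tends in mean square to
the constant $(1-4\zeta)/k^2<\theta$.

Let $\Lambda_0=0$ and $\Lambda_{j+1}=(\Lambda_j+U_j-\theta)^+$. By induction,
stage $j$ ends by time $(j+1)\theta+\Lambda_{j+1}$. For large $R$,
Fact~\ref{fact:queue}(c) and the ergodic theorem bound the long-run average of
the $\Lambda_j$ by $\operatorname{Var}(U_0)/(2(\theta-\E U_0))$. At most $n$ jobs
depart in each stage, so almost surely
\[
\uav(N)\le\uav(N^\circ)
+\frac n\theta\cdot\frac{\operatorname{Var}(U_0)}{2(\theta-\E U_0)}.
\]
Choose $R$ so that the last term is at most $w$. Since $4w\le4n/k^2$, the claimed
bound follows.

\emph{Admissibility.} For each route, the numbers of jobs which arrive in
successive slots and are assigned that route form a stationary ergodic sequence.
This gives (A1). The routes are independent of the works, so the jobs arriving by
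time $H$ bring $\rho_vH+o(H)$ work to each server $v$. By
Lemma~\ref{lem:stable}, all but $o(H)$ of it is processed by time $H$. This
gives (A2).
\end{proof}

\subsection{The Competitive Ratio}

\begin{lemma}\label{lem:ratio}
Let $P$ be a power function, $u\in(0,1)$, and $\rho,\delta>0$, and suppose that
$T\defeq\rho P'((1+\delta)\rho)>0$. For every
\[
0<c<\frac{m_u(T,\delta)}{1+q(u)+P(\rho)},
\]
there is an instance with power function $P$ on which every online policy has
$J\ge c\cdot\OPT$ almost surely. In particular, $\kon(P)$ is at least this
fraction.
\end{lemma}
\begin{proof}
By a change of units, we may use the power function $\tilde P(s)=P(\rho s)$. Its
tangent at $1+\delta$ shows that $\tilde P(s)\ge T(s-1-\delta)$. Choose
$\varepsilon$ and $\zeta$ small, then $k\ge k_0$ large, and then $w$ and $R$ by
Proposition~\ref{prop:prophet}. Every online policy has
$J/n\ge m_u(T,\delta)-\varepsilon$ by Proposition~\ref{prop:online}, whereas
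\[
\OPT/n\le1+q(u)+5/k^2+(1+k^{-3})\,P\big(\rho/(1-4\zeta)\big).
\]
The claim follows from the continuity of $P$.
\end{proof}

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:main}
The following hold.\par
\noindent\emph{Part 1.} For every power function,
$\kappa(P)/20\le\kon(P)\le\kappa(P)$.\par
\noindent\emph{Part 2.} For $P(s)=s^\alpha$ and $\alpha\to\infty$, we have
$\kappa(P)=(1+o(1))\,\alpha/\ln\alpha$ and
$\kon(P)\ge\big(\frac{\sqrt2-1}{2}-o(1)\big)\alpha/\ln\alpha$.\par
\noindent\emph{Part 3.} There is a power function with
$\kon(P)=\kappa(P)=\infty$.
\end{theorem}
\begin{proof}
The function $(e^x-1-x)/x^2$ is increasing for $x>0$. It is below $0.54$ at
$x=0.22$, and below $0.57$ at $x=0.37$. We use these bounds to estimate $\psi$ in
Lemma~\ref{lem:m}.

\emph{Part 1.} Recall that $1\le\kon(P)\le\kappa(P)$. By~\eqref{eq:kappa}, it
suffices to show that $\kon(P)\ge r/20$ whenever $\rho\ge s^*$ and
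$r\defeq G(\rho)/F(\rho)>20$. By continuity, there is a $\delta>0$ such that
$T=\rho P'((1+\delta)\rho)$ equals $1/\delta^2$. By~\eqref{eq:kappa} and
convexity,
\[
G(\rho)\le\frac1\delta+P((1+\delta)\rho)\le\frac1\delta+P(\rho)+\delta T
\le\frac2\delta+F(\rho).
\]
Hence $1/(\delta F(\rho))\ge(r-1)/2\ge19r/40$. As $F(\rho)\ge1$, this also gives
$\delta\le2/19$.

Take $u=1/2$, $\beta=2\delta\le0.22$, and $\gamma=3.5\delta\le0.37$. Then
\[
\psi(\gamma)\le(0.285\cdot3.5^2-3.5)\delta^2<0,\qquad
\psi(\beta)\le(0.27\cdot4-2)\delta^2=-0.92\,\delta^2.
\]
Lemma~\ref{lem:m} gives
$m_u(T,\delta)\ge(1/4-e^{-0.92}/3.5)/\delta\ge0.135/\delta$. Also
$1+q(u)+P(\rho)=F(\rho)+\frac14\le\frac54F(\rho)$. By Lemma~\ref{lem:ratio},
\[
\kon(P)\ge0.135\cdot\frac45\cdot\frac{19r}{40}>\frac r{20}.
\]

\emph{Part 2.} Here $G(\rho)=\min_x\big(1/x+(1+x)^{\alpha-1}\rho^\alpha\big)$.
By~\eqref{eq:kappa}, $\kappa(P)\le\max\{1/x,(1+x)^{\alpha-1}\}$ for every $x>0$.
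Taking $(1+x)^{\alpha-1}=\alpha/\ln\alpha$ gives
$\kappa(P)\le(1+o(1))\alpha/\ln\alpha$.

For the lower bounds, define $\rho$ and $\delta$ by $\rho^\alpha=1/\ln\alpha$ and
$(1+\delta)^{\alpha-1}=\alpha$, so that $\delta\sim(\ln\alpha)/\alpha$.
Considering $x\le\delta$ and $x\ge\delta$ separately gives
$G(\rho)\ge\min\{1/\delta,\alpha/\ln\alpha\}$. Since $F(\rho)\le1+o(1)$, this
proves the estimate for $\kappa(P)$.

Next, $T=\alpha^2/\ln\alpha$, so $T\delta^2\to\infty$. For large $\alpha$ we have
$\psi(\delta)\le-0.4\delta^2$, and Lemma~\ref{lem:m} with $\beta=\gamma=\delta$
gives $m_u(T,\delta)\ge(u/2-o(1))/\delta$. Now apply Lemma~\ref{lem:ratio}, using
$P(\rho)=o(1)$ and
\begin{equation}\label{eq:u}
\frac{u}{2(1+q(u))}=\frac{u(1-u)}{1+(1-u)^2}=\frac{\sqrt2-1}{2}
\qquad\text{for }u=2-\sqrt2.
\end{equation}

\emph{Part 3.} Let $P(s)=s^2+\sum_{i\ge1}c_i((s-i)^+)^2$ with $c_i\ge0$. The sum
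is locally finite, so this is a power function. The value $P(i)$ depends only on
$c_1,\dots,c_{i-1}$. Given these, let $x_i=1/(i(1+P(i)))$, and choose $c_i$ so
large that $P((1+x_i)i)/(1+x_i)\ge1/x_i$; later terms preserve this inequality.
By~\eqref{eq:kappa}, $G(i)\ge1/x_i\ge iF(i)$ for every $i$. So
$\kappa(P)=\infty$, and Part~1 applies.
\end{proof}

The prophet of Proposition~\ref{prop:prophet} obeys a hard speed limit, so the
construction also applies without speed scaling. In the \emph{fixed-speed model},
all speeds are at most $1$ and the cost is $\uav(N)$, which by Little's law is
proportional to the mean delay. Define $\OPT$ as before, with this cost.

\begin{theorem}\label{thm:fixed}
Let $\varrho\in(0,1)$. In the fixed-speed model, consider the instances in which
the routes of each flow have a common length, and some routing has all loads at
most $\varrho$. The best ratio against $\OPT$ that online policies can guarantee
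on these instances lies between
\[
\frac{\sqrt2-1}{2}\cdot\frac{\varrho}{1-\varrho}
\qquad\text{and}\qquad\frac1{1-\varrho}.
\]
\end{theorem}

The upper bound uses the following classical result.

\begin{fact}[{Kelly~\cite[Section~3.1]{Kel79}}]\label{fact:kelly}
Suppose that jobs choose their routes independently with fixed probabilities,
giving loads $\rho_v$. Suppose that server $v$ works first-come-first-served, at
a speed $\sigma_v(i)>0$ when it holds $i\ge1$ jobs, where $\sigma_v(i)$ equals a
constant larger than $\rho_v$ for all large $i$. Then the network is positive
recurrent, and the stationary probability of $N_v=i$ is proportional to
$\prod_{j=1}^i\rho_v/\sigma_v(j)$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The total load $\sum_v\rho_v$ does not depend on the routing, and by (A2) it is a
lower bound on $\OPT$. Random routing with loads at most $\varrho$, at speed $1$,
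costs $\sum_v\rho_v/(1-\rho_v)$ by Fact~\ref{fact:kelly}. This gives the upper
bound.

For the lower bound, let $1+\delta=1/\varrho$, and change units so that the speed
limit is $1+\delta$. Uniform routing in $\cI(u,k,w,R)$ gives every server load at
most $1$, so this instance belongs to the class. Apply
Proposition~\ref{prop:online} with $P(s)=Ty+y^2$, where $y=(s-1-\delta)^+$. This
function vanishes at all permitted speeds, so every online policy has
$\uav(N)\ge n(m_u(T,\delta)-\varepsilon)$. Apply Proposition~\ref{prop:prophet}
with $\bar s\le1+\delta$. Since $m_u(T,\delta)\to u/(2\delta)$ as $T\to\infty$,
the resulting bound on the ratio can be made arbitrarily close to
$u/(2\delta(1+q(u)))$. Now use~\eqref{eq:u}.
\end{proof}

\subsection{The Static Routing Rule Loses at Least
\texorpdfstring{$1.52$}{1.52} for Quadratic Power}\label{sec:static}

The lower bounds in this subsection hold against an online benchmark. Part~2
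below uses the average-cost optimality inequality for a controlled M/M/1 queue;
compare~\cite{GH01}.

\begin{proposition}\label{prop:static}
The following hold.\par
\noindent\emph{Part 1.} For every power function $P$ and $c<\kappa(P)$, there is
an instance on which the static algorithm costs at least $c$ times as much as
some admissible blind online policy.\par
\noindent\emph{Part 2.} For $P(s)=s^2$ and $c<1.52$, there is an instance on which
the same holds for every blind online policy that routes as the static algorithm
does, whatever its speeds and scheduling.\par
\noindent\emph{Part 3.} For $P(s)=s^2$, there is a blind online policy with this
routing which is $1.58$-competitive against $\OPT$ on every instance.
\end{proposition}
\begin{proof}
Take $n$ servers and one flow of rate $n\rho$, where $\rho\ge s^*$. Each job needs
one visit to a server of its choice. Consider the policy which keeps a central
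queue, routes a job only when a server is free, and runs busy servers at speed
$(1+\varepsilon)\rho$. This is a stable M/M/$n$ queue, so the policy is
admissible. Given that all servers are busy, the number of waiting jobs is
geometric with mean $1/\varepsilon$. The cost is therefore at most
$n+1/\varepsilon+nP((1+\varepsilon)\rho)$. With $\varepsilon=n^{-1/2}$, this is
$(1+o(1))\,nF(\rho)$ as $n\to\infty$.

\emph{Part 1.} We have $G(\rho)=\inf_{0<b<1}\big(b/(1-b)+bP(\rho/b)\big)$, and
the expression is jointly convex in $(\rho,b)$. So $G$ is convex, and the static
algorithm costs $\sum_vG(\rho^*_v)\ge nG(\rho)$. The claim follows
from~\eqref{eq:kappa}.

\emph{Part 2.} Take $\rho=3/2$, so that $F(\rho)=3.25$. Since $F$ is convex, and
strictly convex near $3/2$, the static routing is uniform. Each server $v$ thus
receives a Poisson stream of rate $3/2$. Let $y_0=0$,
\[
(y_1,\dots,y_6)=(1.647,\ 2.218,\ 2.620,\ 2.935,\ 3.185,\ 3.362),
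\qquad y_i=3.415\ \text{ for }i\ge7.
\]
Substitution shows that $i-y_i^2+3y_{i+1}\ge4.94$ for all $i\ge0$. Let
$\Phi(i)=2\sum_{j\le i}y_j$, and count a job in $N_v$ from its arrival. As the
policy is blind and online, departures from $v$ have an intensity
$r(t)\le s_v(t)$. Hence
\[
\Phi(N_v(t))-\int_0^t\big(3y_{N_v+1}-2r\,y_{N_v}\big)
\]
is a local martingale. It has bounded jumps, and $O(t)$ of them by time $t$, so
it is $o(t)$ almost surely by the strong law for martingales. If $J<\infty$, then
also $\Phi(N_v(t))=o(t)$ by Lemma~\ref{lem:stable}, so the integrand has time
average zero. Finally,
\[
N_v+s_v^2+\big(3y_{N_v+1}-2r\,y_{N_v}\big)\ge N_v-y_{N_v}^2+3y_{N_v+1}\ge4.94.
\]
Thus $J\ge4.94\,n=1.52\,nF(\rho)$ almost surely.

\emph{Part 3.} Use the static routing with first-come-first-served scheduling,
and let empty servers have speed $0$. A server with load $\rho\le1$ runs at speed
$\rho+1$ when busy, as in~\cite{Kha26}, and costs $\rho^2+2\rho\le1.5F(\rho)$. A
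server with load $\rho>1$ runs at speed $\rho$ when it holds one job, and at speed
$\rho+1$ when it holds more. By Fact~\ref{fact:kelly}, its stationary weights are
$1$ for $i=0$ and $(\rho/(\rho+1))^{i-1}$ for $i\ge1$. Summing the geometric
series shows that its cost is $C(\rho)=(\rho^2+(\rho+1)^3)/(\rho+2)$. Now
\[
(\rho+2)\big(1.58(1+\rho^2)-C(\rho)\big)
=(\rho-1.5)^2(0.58\rho+0.9)+(0.135-0.025\rho)>0,
\]
since the last bracket is positive for $\rho\le5$, and the first term exceeds
$\rho$ for $\rho\ge5$. The policy is admissible by the ergodic theorem, and its
cost is at most $1.58\,\LB\le1.58\,\OPT$.
\end{proof}

\section{Conclusion and Open Problems}

Against a benchmark which knows the arrival times, the single-queue quantity
$\kappa(P)$ determines the best network-independent ratio within a factor of
$20$, for every power function. Three questions remain.
\begin{enumerate}
\item \emph{Constants.} What is $\kon(P)$ for $P(s)=s^2$? We have shown that it
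is at most $1.58$, but our bound of $1.52$ applies only to the static routing.
For large $\alpha$, our bounds differ by a factor approaching
$2(\sqrt2+1)\approx4.83$.
\item \emph{Routes without repetitions.} Our prophet relies on repeated visits to
make works predictable. Does the lower bound hold when a route visits each server
at most once?
\item \emph{Small networks.} Our instances have very many routes and servers. How
large must a network be before every online policy loses a factor
$\Omega(\kappa(P))$?
\end{enumerate}

\end{document}
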